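# How Much Randomness Does It Take to Survive a Saddle Point Attack?

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-robust algorithms escape saddle points by random perturbation, and they assume that the adversary cannot predict the random numbers. We ask how many random bits are needed and what their unpredictability is worth. Consider a loss on $\mathbb R^d$ with a $\rho$-Lipschitz Hessian, accessed through polynomially many gradients with adversarial error $\Delta$. With $b$ unpredictable bits, we show that the weakest negative curvature an escape routine can reliably detect is

$$\widetilde\Theta\Big(\sqrt{\rho\Delta}\,\max\big\{d^{1/4},\ d^{1/2}(1+b)^{-3/8}\big\}\Big).$$

Thus deterministic algorithms lose a factor $d^{1/4}$ in accuracy, and $\widetilde\Theta(d^{2/3})$ bits are necessary and sufficient to remove this loss. If the adversary sees the bits before choosing the point to be examined, the tradeoff becomes a threshold. Fewer than $d$ bits are essentially useless, while $\widetilde O(d)$ bits give the optimal accuracy. In particular, approximate local minimizers can be found with a single seed that is published in advance.

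## 1 Introduction

In Byzantine-robust distributed learning, a master machine aggregates gradients from workers, some of which may lie. Robust aggregation bounds the damage: the master learns the population gradient $\nabla F(w)$ up to an error of norm at most $\Delta$, chosen by the adversary. Yin, Chen, Ramchandran and Bartlett [1] observed that such errors can disguise a saddle point as a local minimum. Their algorithm, ByzantinePGD, counters this *saddle point attack* with a routine, Escape, that perturbs the iterate uniformly in a $d$-dimensional ball.

The adversary in [1] knows the algorithm and all the data. The only thing withheld from it is the master's future random numbers. This raises two questions.

- **How much randomness is needed?** With exact gradients, randomness only saves queries, because $d+1$ deterministic queries recover the Hessian to any precision. With adversarial errors, it might also determine the attainable accuracy.
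- **Must it be unpredictable?** The Byzantine machines influence the iterates. If they know the next perturbation, they can try to lead the master to a saddle point where that perturbation fails.

### 1.1 Our Contributions

We answer both questions for the task that Escape performs. Given a point $w$, a routine of *accuracy* $\gamma$ either certifies that $\lambda_{\min}(\nabla^2F(w))\ge-\gamma$ or finds a direction of curvature at most $-\gamma/3$.

**Unpredictable bits.** Here the point is chosen before the bits are drawn.

**Theorem 1 (Informal; see Theorems 3 and 5).** *With $b$ unpredictable bits and $\mathrm{poly}(d)$ queries, the optimal accuracy is $\sqrt{\rho\Delta}\max\{d^{1/4},d^{1/2}(1+b)^{-3/8}\}$, up to logarithmic factors.*

The lower bound also applies to the final output of every optimization algorithm that uses $b$ bits in total, wherever it queries and wherever it stops. Allowing $\exp(d^{o(1)})$ queries does not change its exponents.

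**Predictable bits.** Here the point may be chosen after the bits are seen.

**Theorem 2 (Informal; see Theorems 3 and 6).** *Let the point range over a ball of radius $D\ge d\sqrt{\Delta/\rho}$, and put $b^*=d\log(D\sqrt{\rho/\Delta})$. With at most $cb^*$ predictable bits, the optimal accuracy is the deterministic one, $\widetilde\Theta(\sqrt{\rho\Delta}\,d^{1/2})$. With $Cb^*$ predictable bits, it is $\widetilde\Theta(\sqrt{\rho\Delta}\,d^{1/4})$.*

For the upper bounds we use $k$-sparse perturbations and show that their bias is smaller, by a factor $k^{1/4}$, than a direct Taylor estimate suggests. For the lower bounds we build a smooth ridge that passes close to nearly all the points an algorithm could visit under any of its $2^b$ seeds. The two arguments meet at the exponent $3/8$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of vectors and the operator norm of matrices and multilinear forms, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

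## 2 Related Work

| | Randomness | Curvature guarantee | Lower bound |
|---|---|---|---|
| Yin et al. [1] | unlimited, unpredictable | $\Delta^{2/5}d^{1/5}$ | $\Delta^{1/2}$ |
| Jin et al. [3], Gong et al. [4] | unlimited | $\Delta^{1/2}d^{1/4}$ | matching |
| **This work** | $1\le b\le d^{2/3}$ unpredictable bits | $\Delta^{1/2}d^{1/2}b^{-3/8}$ | matching |
| **This work** | at most $cb^*$ predictable bits | $\Delta^{1/2}d^{1/2}$ | matching |
| **This work** | $Cb^*$ predictable bits | $\Delta^{1/2}d^{1/4}$ | matching |

*Table 1: Guarantees with polynomially many queries, omitting logarithms and smoothness constants.*

**Inexact oracles.** Perturbed gradient descent [2] assumes exact gradients. Apart from [1], the closest works are those of Jin, Liu, Ge and Jordan [3] and Gong, Zhang and Li [4]. Together they identify $\epsilon/\sqrt d$ as the gradient error that polynomial-query algorithms can tolerate when seeking an $(\epsilon,\sqrt{\rho\epsilon})$-second-order stationary point. Their oracle conventions differ somewhat from ours, but this corresponds to the $d^{1/4}$ endpoint of Theorem 1, and we do not claim that endpoint as new. Neither work limits the randomness.

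**Deterministic algorithms.** With exact derivatives, deterministic escape takes $\Omega(d)$ queries; see [7, Section 9.2]. Jordan et al. [8] prove an $\Omega(d)$ bound in nonsmooth optimization. These proofs hide a direction orthogonal to all the queries, so they apply only to fewer than $d$ queries. We follow their classical plan of giving uninformative answers and fitting a function afterwards, but we must accommodate up to $\exp(d^{2/3})$ points under a bound on the third derivative.

**Robust learning.** Allen-Zhu et al. [5] escape saddle points by monitoring individual workers. Li et al. [6] obtain dimension-independent accuracy by robustly estimating Hessians. Both use information beyond the inexact gradient oracle, so our lower bounds do not apply to them. Public and private randomness have been compared for data poisoning in [9].

**Tools.** Our sampler is the median-of-averages construction of Bellare, Goldreich and Goldwasser [10]. The bias estimate combines Stein's integration by parts, Lindeberg-type moment matching and Landau's derivative inequality. The ridge construction starts from a regularized squared distance in the style of Lasry and Lions [12].

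## 3 Problem Setup

Let $d\ge2$, and let $F:\mathbb R^d\to\mathbb R$ have a $\rho$-Lipschitz Hessian. As in [1], robust aggregation is modeled by a *$\Delta$-inexact gradient oracle*: a query $x$ returns any vector $\widehat g(x)$ with $\|\widehat g(x)-\nabla F(x)\|\le\Delta$. A point $w$ is *$(\epsilon_g,\gamma)$-second-order stationary* if $\|\nabla F(w)\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2F(w))\ge-\gamma$.

An algorithm with $b$ bits and $N$ queries is a deterministic procedure that receives a uniform *seed* $s\in\{0,1\}^b$ and makes at most $N\ge1$ adaptive queries on every run. The loss $F$ is always fixed before the seed is drawn.

**Definition 1 (Escape routine).** An escape routine takes a point $w$ and returns either `stop` or a unit vector $v$. For $\gamma>0$, the output `stop` is *$\gamma$-correct* if $\lambda_{\min}(\nabla^2F(w))\ge-\gamma$. The output $v$ is $\gamma$-correct if $v^\top\nabla^2F(w)v\le-\gamma/3$. A seed is *$\gamma$-good at $w$* if the output is $\gamma$-correct for all admissible oracle answers.

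**Definition 2 (Accuracy).** A routine has accuracy $\gamma$

- *with unpredictable bits* if, for every $F$ and $w$, the seed is $\gamma$-good at $w$ with probability at least $2/3$;
- *with predictable bits on $\mathcal W$* if, for every $F$, with probability at least $2/3$ the seed is $\gamma$-good at all $w\in\mathcal W$ simultaneously.

This is the role that unpredictability plays in [1]. The stuck region there already accounts for every adversarial strategy, so the assumption serves to make the perturbation independent of the point being perturbed.

## 4 Escape with Sparse Perturbations

### 4.1 Algorithm

Fix a sparsity $1\le k\le d^{2/3}$. We assume in this section that $d$ and $k$ are powers of two. Adding dummy coordinates and rounding $k$ down changes only constants. Set

$$h=\sqrt{\Delta/\rho},\qquad m=d/k,\qquad r=hk^{-1/8},\qquad \nu=\frac{r^2}{3m},\qquad n=512d^3,$$

$$\epsilon_0=\sqrt{\rho\Delta d}\;k^{-3/8},\qquad \epsilon=40\epsilon_0 .$$

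Split the coordinates into $k$ blocks of size $m$. A *sparse perturbation* $y$ selects one uniformly random coordinate in each block and gives it a uniform value in $[-r,r]$, all independently. Its other coordinates are zero, so $\mathbb E\,yy^\top=\nu I$.

We round each selected value to the nearest midpoint of $n$ equal subintervals of $[-r,r]$. A rounded perturbation is then encoded by $\ell=k\log_2(mn)$ uniform bits. A *batch* consists of the $n$ perturbations encoded by $a+ia'$, where $a,a'\in\mathrm{GF}(2^\ell)$ and $i$ ranges over $n$ fixed distinct field elements. For uniform $(a,a')$ these perturbations are pairwise independent.

> **Algorithm 1: SparseEscape$(w,k,Q)$**
>
> 1. Round $w$ to a nearest point $\bar w$ of the grid $(h/\sqrt d)\mathbb Z^d$.
> 2. Let $H_0$ be the symmetric part of the matrix with columns $(\widehat g(\bar w+he_l)-\widehat g(\bar w))/h$, for $l=1,\dots,d$.
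> 3. Generate $Q$ pairs $(a,a')$ by an expander walk. For each resulting batch $y_1,\dots,y_n$, compute
> $$H_0+\frac1{n\nu}\sum_{i=1}^n\big(\widehat g(\bar w+y_i)-\widehat g(\bar w)-H_0y_i\big)y_i^\top .$$
> 4. Choose one of these matrices that is within $24\epsilon_0$ of more than half of them, or the first if there is none. Let $\widehat H$ be its symmetric part.
> 5. If $\lambda_{\min}(\widehat H)\ge-2\epsilon$, return `stop`. Otherwise return a unit eigenvector for $\lambda_{\min}(\widehat H)$.

All queries are determined by $w$ and the seed, so they can be sent in one communication round.

To minimize an $L$-smooth loss, we use the standard alternation of gradient steps and negative curvature steps. If $\|\widehat g(w)\|>3\Delta$, move to $w-\widehat g(w)/L$. Otherwise call SparseEscape. If it returns `stop`, output $w$. If it returns $v$, choose the sign of $v$ so that $\langle\widehat g(w),v\rangle\le0$, and move to $w+(\epsilon/\rho)v$.

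### 4.2 Convergence Guarantees

**Theorem 3 (SparseEscape).** *Algorithm 1 uses $O(k\log d+Q)$ bits and $O(d^3Q)$ queries. Fix $F$ and $\delta\in(0,1/3]$.*

*(i) If $Q\ge C\log(1/\delta)$, then for each $w$ the seed is $3\epsilon$-good at $w$ with probability at least $1-\delta$.*

*(ii) If $\mathcal W$ is a ball of radius $D$ and $Q\ge C(d\log(2+D/h)+\log(1/\delta))$, then with probability at least $1-\delta$ the seed is $3\epsilon$-good at every $w\in\mathcal W$.*

We prove Theorem 3 in Appendix A. The proof also shows that $H_0$ alone gives a deterministic routine of accuracy $O(\sqrt{\rho\Delta d})$. The upper bound in Theorem 1 follows by using this routine when $b\le C\log d$, and by taking $k$ of order $\min\{b/\log d,\,d^{2/3}\}$ otherwise.

The exponent comes from balancing two errors. The adversary contributes $\Delta\sqrt{d/k}/r$. A direct estimate of the bias gives $\rho r\sqrt d$, which would lead to the rate $k^{-1/4}$ and suggest that about $d$ bits are needed. Lemma 1 improves the bias to $\rho r\sqrt d\,k^{-1/4}$, which leads to $k^{-3/8}$.

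**Theorem 4 (Optimization).** *Suppose also that $F$ is $L$-smooth and $F(w_0)-\inf F\le B$. With probability at least $1-\delta$, the method above outputs a $(4\Delta,3\epsilon)$-second-order stationary point. It takes at most $2LB/(3\Delta^2)$ gradient steps and makes at most $T=1+\lfloor6\rho^2B/\epsilon^3\rfloor$ calls to SparseEscape. Either of the following suffices:*

*(i) $O(k\log d+\log(T/\delta))$ fresh unpredictable bits per call;*

*(ii) one seed of $O\big(d\log(2+B\rho^{1/2}\Delta^{-3/2})+\log(1/\delta)\big)$ bits, reused in every call and known to the adversary from the start.*

The proof is in Appendix B. With $k$ of order $d^{2/3}$, part (ii) removes the unpredictability assumption of [1]. It keeps the gradient guarantee $4\Delta$ and attains curvature $O(\sqrt{\rho\Delta}\,d^{1/4})$. The price is a polynomial number of queries per call, which we have not optimized.

## 5 Lower Bounds

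Throughout this section, $\Lambda=\log(200Nd)$.

### 5.1 Unpredictable Bits

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Suppose $\Lambda\le cd$, and let*

$$\gamma=c\sqrt{\rho\Delta}\;\Lambda^{-1/4}\max\big\{d^{1/4},\ d^{1/2}(b+\Lambda^2)^{-3/8}\big\}.$$

*(i) No escape routine with $b$ unpredictable bits and $N$ queries has accuracy $\gamma$ or smaller.*

*(ii) For every optimization algorithm with $b$ bits and $N$ queries, there are a loss $F$ and a $\Delta$-inexact oracle for which the output is $(4\Delta,\gamma)$-second-order stationary with probability at most $0.01$. The loss is $\rho$-Hessian Lipschitz and $C\gamma$-smooth, with $F(w_0)-\inf F\le C\gamma^3/\rho^2$.*

*In both parts the oracle can be a fixed vector field that does not depend on the seed.*

The main ingredient is a statement about arbitrary finite sets.

**Proposition 1 (A ridge through exponentially many points).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $p\ge2$ and $p^2\le k\le c_0d$, and put $\eta=k^{3/4}\sqrt p/d$. Let $X\subset\mathbb R^d$ satisfy $1\le|X|\le e^k$. Then there is a random smooth function $G$ such that $\|\nabla^iG\|\le C_0$ everywhere for $i=0,1,2,3$, and each $x\in X$ satisfies*

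$$|G(x)|+\|\nabla G(x)\|\le C_0\eta\qquad\text{and}\qquad\lambda_{\max}(\nabla^2G(x))>1\tag{1}$$

*with probability at least $1-de^{-p}$.*

We call a point satisfying (1) *disguised*. At such a point $-G$ has substantial negative curvature, yet an inexact oracle may report zero gradient. We prove Proposition 1 in Appendix C and Theorem 5 in Appendix D.

### 5.2 Predictable Bits

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal W$ be a ball of radius $D$, and suppose that $\Lambda^2\le cd$ and*

$$b\le d\log_2\Big(D\sqrt{\rho/(\Delta d)}\Big).$$

*Then no escape routine with $b$ predictable bits and $N$ queries has accuracy $c\sqrt{\rho\Delta d}/\Lambda$ or smaller on $\mathcal W$.*

The proof, in Appendix E, builds one loss with a separate trap for almost every seed.

### 5.3 Comparison and Optimality

Theorems 3 and 5 match up to logarithmic factors for every $b$. When $D\ge d\sqrt{\Delta/\rho}$, the seed lengths in Theorems 3(ii) and 6 match up to a constant factor. Unpredictability therefore reduces the randomness needed for optimal escape from $\widetilde\Theta(d)$ to $\widetilde\Theta(d^{2/3})$ bits.

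For an entire optimization run, Theorems 4 and 5 give the same tight tradeoff when the initial gap $B$ is of order $\gamma^3/\rho^2$, up to logarithms. For polynomially larger gaps, they only place the total randomness needed for optimal accuracy between $d^{2/3}$ and $d$, up to logarithms. Also, Theorem 6 lets the adversary choose the examined point. It does not assert that every optimizer can be steered to that point.

## 6 Conclusion

Under adversarial gradient errors, randomness determines how accurately saddle points can be detected. The optimal accuracy improves as $b^{-3/8}$ and saturates at about $d^{2/3}$ unpredictable bits. Predictable bits are equally effective once there are about $d$ of them, and essentially useless before that. The total randomness needed by a run that passes many saddle points remains open within the range given in Section 5.3.

# Appendix

## A Proof of Theorem 3

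Replacing $F$ by $x\mapsto F(hx)/(h\Delta)$, we may assume $\rho=\Delta=h=1$. Every perturbation has norm at most $R=r\sqrt k=k^{3/8}$, and

$$1\le R\le d^{1/4}\le\epsilon_0,\qquad r(dm)^{1/4}=\sqrt m/r=\epsilon_0,\qquad R^2/\nu=3d.$$

**Lemma 1 (Bias).** *If $f$ has a $1$-Lipschitz Hessian and $y$ is an unrounded sparse perturbation, then*

$$\big\|\nu^{-1}\mathbb E[\nabla f(y)y^\top]-\nabla^2f(0)\big\|\le r\sqrt k+2r(dm)^{1/4}\le3\epsilon_0 .$$

*Proof.* Let $W$ be the diagonal matrix with entries

$$W_l=\tfrac{3m}{2}\big(1-y_l^2/r^2\big)\,\mathbf 1\{l\text{ is selected}\}.$$

Then $W_l\ge0$, $\mathbb EW_l=1$ and $\mathbb EW_l^2=6m/5$. For $z$ uniform on $[-r,r]$ and $\psi\in C^1$, integration by parts gives $\mathbb E[z\psi(z)]=\frac12\mathbb E[(r^2-z^2)\psi'(z)]$. Hence

$$\nu^{-1}\mathbb E[\nabla f(y)y^\top]=\mathbb E[\nabla^2f(y)W].$$

Since $\|\mathbb E\nabla^2f(y)-\nabla^2f(0)\|\le r\sqrt k$, it remains to bound $v^\top\mathbb E[\nabla^2f(y)(W-I)]u$ for unit vectors $u,v$. This quantity is $\Psi'(0)$, where

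$$\Psi(\tau)=\mathbb E\big\langle\nabla f(y+\tau v),(W-I)u\big\rangle .$$

The function $\Psi'$ is Lipschitz with constant $K=\mathbb E\|(W-I)u\|\le\sqrt{6m/5}$.

We next bound $\Psi$ itself. Fix $l$ and write $y=y'+y''$, where $y'$ is the part of $y$ in the block of $l$. Then $\|y'\|\le r$, and $(y',W_l)$ is independent of $y''$. Expand $\partial_lf(y''+\tau v+y')$ to first order in $y'$. The remainder is at most $r^2/2$ in absolute value.

Now multiply by $W_l-1$ and take expectations. The constant term vanishes because $\mathbb EW_l=1$. The linear term vanishes by the symmetry $y'\mapsto-y'$. As $\mathbb E|W_l-1|\le2$, we obtain

$$|\Psi(\tau)|\le r^2\sum_l|u_l|\le r^2\sqrt d\qquad\text{for all }\tau .$$

A central difference gives $|\Psi'(0)|\le r^2\sqrt d/\tau+K\tau/2$ for every $\tau>0$. Optimizing over $\tau$ yields $|\Psi'(0)|\le(2Kr^2\sqrt d)^{1/2}\le2r(dm)^{1/4}$. ∎

**One batch.** Let $H=\nabla^2F(\bar w)$. Each column in Step 2 has error at most $2+\frac12$, so $\|H_0-H\|\le2.5\sqrt d$ for all admissible answers. Define

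$$f(y)=F(\bar w+y)-\langle\nabla F(\bar w),y\rangle-\tfrac12y^\top Hy,\qquad M(y)=\frac{\nabla f(y)y^\top}{\nu},\qquad S(y)=\frac{yy^\top}{\nu}.$$

These functions do not depend on the oracle's answers. Let $\overline M$ and $\overline S$ be their averages over the batch. The matrix in Step 3 differs from $H$ by

$$\overline M+(H-H_0)(\overline S-I)+\frac1{n\nu}\sum_i\delta_iy_i^\top,\qquad\|\delta_i\|\le2,\tag{2}$$

where $\delta_i$ is a difference of two oracle errors.

On the ball of radius $R$ we have $\|\nabla f\|\le R^2/2$ and $\|\nabla^2f\|\le R$. Thus $\|M\|_F\le1.5dR\le1.5d^{3/2}$ and $\|S\|_F\le3d$ there, and $M$ and $S$ are Lipschitz with constants $4.5d$ and $6d$. Rounding moves $y$ by at most $R/n$. It therefore changes $\mathbb EM$ by at most $1/2$ and $\mathbb ES$ by at most $1/(2\sqrt d)$.

By pairwise independence and Chebyshev's inequality,

$$\Pr\big(\|\overline M-\mathbb E\overline M\|_F>\tfrac12\big)\le\frac{9d^3}{n},\qquad \Pr\Big(\|\overline S-\mathbb E\overline S\|_F>\frac1{2\sqrt d}\Big)\le\frac{36d^3}{n}.$$

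Apply Lemma 1, noting that $\nabla^2f(0)=0$. At least $9/10$ of all pairs $(a,a')$ then satisfy

$$\|\overline M\|\le3\epsilon_0+1,\qquad\|\overline S-I\|\le d^{-1/2}.\tag{3}$$

Under (3), the Cauchy–Schwarz inequality bounds the norm of the last term in (2) by

$$\sup_{\|u\|=1}\frac2{n\nu}\sum_i|\langle y_i,u\rangle|\le2\sqrt{\|\overline S\|/\nu}\le2\sqrt6\,\epsilon_0 .$$

So (2) has norm at most $3\epsilon_0+1+2.5+5\epsilon_0\le12\epsilon_0$, simultaneously for all admissible answers.

**Amplification.** We use the expander Chernoff bound [10, 11] in the following form. From $2\ell+O(Q)$ uniform bits one can generate $Q$ strings in $\{0,1\}^{2\ell}$ such that, for any fixed set of density at most $1/10$, the probability that at least half of the strings lie in the set is at most $2e^{-cQ}$.

Outside this failure event, more than half of the batches satisfy (3). Any such batch qualifies in Step 4, and any qualifying matrix is within $24\epsilon_0$ of the estimate from one of them. Hence $\|\widehat H-H\|\le36\epsilon_0$. Since $\|w-\bar w\|\le1/2$, we get $\|\widehat H-\nabla^2F(w)\|\le\epsilon$, so Step 5 is $3\epsilon$-correct. As $\ell=O(k\log d)$, this proves (i).

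The failure event depends on $w$ only through $\bar w$. By comparing volumes, the points of a ball of radius $D$ round to at most $(5(D+1))^d$ grid points. A union bound proves (ii). ∎

## B Proof of Theorem 4

Suppose that all calls so far have been correct. By smoothness [1, Lemma 1], a gradient step decreases $F$ by at least

$$\frac{\|\nabla F(w)\|^2-\Delta^2}{2L}\ge\frac{\|\widehat g(w)\|(\|\widehat g(w)\|-2\Delta)}{2L}\ge\frac{\Delta\|\widehat g(w)\|}{2L}\ge\frac{3\Delta^2}{2L}.$$

In a negative curvature step, $\langle\nabla F(w),v\rangle\le\Delta$ and $v^\top\nabla^2F(w)v\le-\epsilon$. Since $\epsilon^2\ge6\rho\Delta$, this step decreases $F$ by at least

$$-\frac{\Delta\epsilon}{\rho}+\frac{\epsilon^3}{2\rho^2}-\frac{\epsilon^3}{6\rho^2}\ge\frac{\epsilon^3}{6\rho^2}\ge\frac{\Delta\epsilon}{\rho}.$$

These inequalities give the stated counts. At termination, $\|\nabla F(w)\|\le4\Delta$ and $\lambda_{\min}(\nabla^2F(w))\ge-3\epsilon$.

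For (i), apply Theorem 3(i) with failure probability $\delta/T$ to each of the first $T$ calls, conditionally on the past.

For (ii), observe that every step decreases $F$ by at least $\Delta/2$ times its length. While the calls are correct, the iterates therefore stay within distance $2B/\Delta$ of $w_0$. Apply Theorem 3(ii) to this ball. On the resulting event, all calls are correct by induction. ∎

## C Proof of Proposition 1

We will arrange that $G=u^2$ near most points of $X$, where $u$ nearly vanishes and has a gradient of nearly unit length. We first construct such a function $u$ at every scale. Then we join the scales in a way that keeps the third derivative bounded.

Put $\kappa=\sqrt{k/d}$, which is small when $c_0$ is small. Define the seminorm

$$|a|_X=\max_{z\ne z'\in X}\frac{\langle a,z-z'\rangle}{\|z-z'\|}\le\|a\|,$$

with $|a|_X=0$ if $X$ is a singleton. For a standard Gaussian vector $Z$, a union bound gives $\Pr(|Z|_X>\tau)\le e^{2k-\tau^2/2}$. Consequently,

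$$\Pr(|Z|_X>3\sqrt k)\le e^{-k},\qquad(\mathbb E|Z|_X^j)^{1/j}\le C\sqrt k\quad\text{for }1\le j\le k.\tag{4}$$

### C.1 A Regularized Squared Distance

For a probability distribution $\pi$ on $X$, let $\bar z_\pi$ be its mean. Define

$$q(x)=\min_\pi\Big\{\tfrac14\|x-\bar z_\pi\|^2+\tfrac14\mathbb E_{z\sim\pi}\|x-z\|^2\Big\}.$$

**Lemma 2.** *The function $q$ has a $1$-Lipschitz gradient, and $q(x)\ge\frac14\operatorname{dist}(x,X)^2$. For each $x_0\in X$, the function $\varphi(a)=\frac12\|a\|^2-q(x_0+a)$ is convex and nonnegative, and*

$$|\langle\nabla\varphi(a),a'\rangle|\le4|a|_X|a'|_X\qquad\text{for all }a,a'.\tag{5}$$

*In particular, $\|\nabla\varphi(a)\|\le4|a|_X$.*

*Proof.* The lower bound on $q$ is immediate. Translate so that $x_0=0$. Then

$$\varphi(a)=\max_\pi\Big\{\langle a,\bar z_\pi\rangle-\tfrac14\|\bar z_\pi\|^2-\tfrac14\mathbb E_\pi\|z\|^2\Big\}.$$

This is the convex conjugate of

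$$\mu\mapsto\tfrac14\|\mu\|^2+\tfrac14\min\{\mathbb E_\pi\|z\|^2:\bar z_\pi=\mu\},$$

a closed $\frac12$-strongly convex function on the convex hull of $X$. So $\varphi$ is convex, its gradient is $2$-Lipschitz, and $\nabla\varphi(a)=\bar z_\pi$ for a maximizing $\pi$. Almost everywhere $0\preceq\nabla^2\varphi\preceq2I$, which gives $\|\nabla^2q\|\le1$.

The point mass at $0$ shows that $\varphi\ge0$. Take a maximizing $\pi$ and let $\tau^2=\mathbb E_\pi\|z\|^2$. Since $0\in X$, we have $|\langle a',\bar z_\pi\rangle|\le|a'|_X\tau$ for every $a'$. Thus $0\le\varphi(a)\le|a|_X\tau-\tau^2/4$. This forces $\tau\le4|a|_X$ and proves (5). ∎

### C.2 One Scale

Draw a standard Gaussian vector $\xi\in\mathbb R^d$. It is the only randomness in $G$. For $\sigma>0$, set

$$q_\sigma(x)=\mathbb E_Z\,q(x+\sigma Z)-\frac{\sigma^2d}2,\qquad u_\sigma(x)=\frac{q_\sigma(x+\sigma\xi)-q_\sigma(x-\sigma\xi)}{2\sigma\sqrt d}.$$

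Both functions are smooth. Let $\mathcal E$ be the event that $0.9\le\|\xi\|/\sqrt d\le2$ and $|\xi|_X\le3\sqrt k$. By (4) and concentration of the Gaussian norm, $\Pr(\mathcal E^c)\le3e^{-k}$ when $c_0$ is small.

**Lemma 3.** *Statements (a) and (b) hold on $\mathcal E$.*

*(a) Everywhere, $\|\nabla^2q_\sigma\|\le1$, $\|\nabla^3q_\sigma\|\le1/\sigma$, and*

$$\|\nabla u_\sigma\|\le2,\qquad\|\nabla^2u_\sigma\|\le\frac1{\sigma\sqrt d},\qquad\|\nabla^3u_\sigma\|\le\frac1{\sigma^2\sqrt d}.$$

*(b) We have $q_\sigma\le0$ on $X$. If $q_\sigma(x)\le2k\sigma^2$, then $\|\nabla q_\sigma(x)\|\le C\sigma\sqrt k$, and both $\nabla u_\sigma(x)$ and $\nabla u_{2\sigma}(x)$ are within $C\kappa$ of $\xi/\sqrt d$.*

*(c) There is an absolute constant $C_1$ such that $\Pr(|u_\sigma(x)|>C_1\sigma\kappa\sqrt p)\le e^{-p}$ for each $x\in X$.*

*Proof.* (a) The bounds on $q_\sigma$ follow from $\|\nabla^2q\|\le1$ and the Gaussian integration by parts formula

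$$\nabla^3q_\sigma(x)[v_1,v_2,v_3]=\sigma^{-1}\mathbb E\big[\nabla^2q(x+\sigma Z)[v_1,v_2]\,\langle Z,v_3\rangle\big].$$

Since $\nabla q_\sigma$ is $1$-Lipschitz, $\|\nabla u_\sigma\|\le\|\xi\|/\sqrt d\le2$. The other two bounds follow from the triangle inequality.

(b) Write $x=x_0+a$, where $x_0$ is a nearest point of $X$, and take $\varphi$ from Lemma 2. Then

$$q_\sigma(x)=\tfrac12\|a\|^2-\mathbb E_Z\varphi(a+\sigma Z),\tag{6}$$

$$u_\sigma(x)=\frac{\langle\xi,a\rangle}{\sqrt d}-\frac{\mathbb E_Z[\varphi(a+\sigma\xi+\sigma Z)-\varphi(a-\sigma\xi+\sigma Z)]}{2\sigma\sqrt d}.\tag{7}$$

For fixed $x_0$ these identities hold for all $a$, so they can be differentiated in $a$. Taking $a=0$ in (6) shows that $q_\sigma\le0$ on $X$.

By convexity and (5),

$$\varphi(a+\sigma Z)-\varphi(a)\le\langle\nabla\varphi(a+\sigma Z),\sigma Z\rangle\le4(\|a\|+\sigma|Z|_X)\,\sigma|Z|_X .$$

Together with (4), (6) and $q(x)\ge\|a\|^2/4$, this gives

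$$q_\sigma(x)\ge\tfrac14\|a\|^2-C\sigma\sqrt k\,\big(\|a\|+\sigma\sqrt k\big).$$

So $q_\sigma(x)\le2k\sigma^2$ implies $\|a\|\le C\sigma\sqrt k$. Now differentiate (6) and (7) and use $\|\nabla\varphi(\cdot)\|\le4|\cdot|_X$. We obtain $\|\nabla q_\sigma(x)\|\le C\sigma\sqrt k$ and

$$\Big\|\nabla u_\sigma(x)-\frac\xi{\sqrt d}\Big\|\le\frac{4(\|a\|+\sigma|\xi|_X+\sigma\mathbb E|Z|_X)}{\sigma\sqrt d}\le C\kappa .$$

The same estimate holds with $2\sigma$ in place of $\sigma$.

(c) Fix $x\in X$ and regard $U(\xi)=u_\sigma(x)$ as a function of $\xi$. It is odd, so it has mean zero. By (7) with $a=0$,

$$\|\nabla_\xi U\|\le4\sigma\big(|\xi|_X+\mathbb E|Z|_X\big)/\sqrt d .$$

The Maurey–Pisier inequality [13] states that, for a Lipschitz function $U$ of a standard Gaussian vector and $p\ge2$,

$$(\mathbb E|U-\mathbb EU|^p)^{1/p}\le C\sqrt p\,(\mathbb E\|\nabla U\|^p)^{1/p}.$$

By (4), the right side is at most $C\sigma\kappa\sqrt p$. Markov's inequality completes the proof. ∎

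### C.3 Joining the Scales

Let $J=\lceil\log_2(1/\kappa)\rceil$. For $0\le j\le J$, put

$$t_j=2^j\kappa,\qquad\sigma_j=t_jk^{-1/4},$$

so that $1\le t_J<2$. Abbreviate $u_j=u_{\sigma_j}$ and $q_j=q_{\sigma_j}$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Fix a smooth, compactly supported function $\theta$ with $\theta(\tau)=\tau$ for $|\tau|\le4C_1$. For $j<J$, define

$$\alpha_j=\frac{q_j}{k\sigma_j^2},\qquad\beta_j=\frac{u_j+u_{j+1}}{t_j},\qquad\zeta_j=\frac{u_j-u_{j+1}}{\kappa t_j}.$$

On $\mathcal E$, set

$$G=t_J^2\,\theta(u_J/t_J)^2+\sum_{j<J}G_j,\qquad G_j=\kappa t_j^2\,\chi(\alpha_j)\,\theta(\beta_j)\,\theta(\zeta_j).$$

Off $\mathcal E$, set $G=0$.

**Global bounds.** The function $G_j$ vanishes on the open set $\{\alpha_j>2\}$. On its complement, Lemma 3(a) and (b) give the following bounds up to absolute constants, where $\sigma=\sigma_j$ and $t=t_j$.

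| | first derivative | second derivative | third derivative |
|---|---|---|---|
| $\alpha_j$ | $1/(\sigma\sqrt k)$ | $1/(\sigma^2k)$ | $1/(\sigma^3k)$ |
| $\beta_j$ | $1/t$ | $1/(t\sigma\sqrt d)$ | $1/(t\sigma^2\sqrt d)$ |
| $\zeta_j$ | $1/t$ | $1/(t\sigma\sqrt k)$ | $1/(t\sigma^2\sqrt k)$ |

The first entry for $\zeta_j$ uses the fact that $\nabla u_j$ and $\nabla u_{j+1}$ are within $C\kappa$ of the same vector.

Since $t=\sigma k^{1/4}$ and $1\le k\le d$, every bound on an $i$-th derivative in the table is at most $t^{-i}$. The functions $\chi$ and $\theta$ are bounded and have bounded derivatives. The chain and product rules therefore give

$$\|\nabla^iG_j\|\le C\kappa\,t_j^{2-i}\qquad(i=0,1,2,3)$$

everywhere. For $i\le2$, the sum over $j$ is at most $C\kappa J\le C$. For $i=3$, it is at most $C\sum_j2^{-j}\le C$. The first term of $G$ and its first three derivatives are bounded by Lemma 3(a), because $1\le t_J<2$. Thus $\|\nabla^iG\|\le C$ for $i=0,1,2,3$.

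**Behavior on $X$.** Fix $x\in X$. By Lemma 3(c), with probability at least

$$1-3e^{-k}-(J+1)e^{-p}\ge1-de^{-p},$$

the event $\mathcal E$ holds and $|u_j(x)|\le C_1\sigma_j\kappa\sqrt p$ for all $j\le J$. Since $\sqrt p\le k^{1/4}$, this implies $|u_j(x)|\le C_1\kappa t_j$.

Every argument of $\theta$ at $x$ is then at most $3C_1$ in absolute value. Also $\alpha_j(x)\le0$ for every $j$. So all the cutoffs are inactive in a neighborhood of $x$, and there the sum telescopes:

$$G=u_J^2+\sum_{j<J}(u_j^2-u_{j+1}^2)=u_0^2 .$$

Now $|u_0(x)|\le C_1\sigma_0\kappa\sqrt p=C_1\eta$, while $\eta\le1$ and $\|\nabla u_0\|\le2$. This proves the first inequality in (1).

Finally, $\nabla^2G=2\nabla u_0\nabla u_0^\top+2u_0\nabla^2u_0$ at $x$. By Lemma 3,

$$\|\nabla u_0(x)\|\ge0.9-C\kappa,\qquad|u_0(x)|\,\|\nabla^2u_0(x)\|\le C_1\kappa\sqrt{p/d}\le C_1\kappa^2 .$$

Hence $\lambda_{\max}(\nabla^2G(x))\ge2(0.9-C\kappa)^2-2C_1\kappa^2>1$ when $c_0$ is small. ∎

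## D Proof of Theorem 5

We prove both parts together. Translate so that the input point of the routine, or the initial point of the optimizer, is $0$. The *target* of a run is the input point in (i) and the output point in (ii).

In each of two cases we choose a convex reference loss $F_{\rm ref}$. For a seed $s$, run the algorithm with the exact gradients of $F_{\rm ref}$, and let $X_s$ consist of its queries and its target. Then $|X_s|\le N+1$. For the actual loss $F$, the oracle is the fixed vector field

$$\widehat g(x)=\begin{cases}\nabla F_{\rm ref}(x)&\text{if }\|\nabla F(x)-\nabla F_{\rm ref}(x)\|\le\Delta,\\ \nabla F(x)&\text{otherwise.}\end{cases}$$

If the first alternative holds throughout $X_s$, then by induction on the queries the run on $F$ with seed $s$ coincides with the reference run. A routine of any positive accuracy must return `stop` in at least $2/3$ of the reference runs, because $F_{\rm ref}$ is convex.

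**Case 1: $k:=b+\Lambda^2\le d^{2/3}$.** Here $\gamma^2=c^2\rho\Delta/\eta$, where $\eta=k^{3/4}\sqrt\Lambda/d$. Take $F_{\rm ref}=0$. The set $X=\bigcup_sX_s$ has at most $2^b(N+1)\le e^k$ points. For small $c$, the assumption $\Lambda\le cd$ forces $d$ to be large, so $k\le c_0d$.

Put $t=C_0\gamma/\rho$, apply Proposition 1 to $X/t$ with $p=\Lambda$, and define

$$F(x)=-\gamma t^2G(x/t).$$

This loss is $\rho$-Hessian Lipschitz and $C_0\gamma$-smooth, and $|F|\le C\gamma^3/\rho^2$. If $x/t$ is disguised, then

$$\|\nabla F(x)\|\le C_0\gamma t\eta=C_0^2c^2\Delta\le\Delta,\qquad\lambda_{\min}(\nabla^2F(x))<-\gamma .$$

For each seed, all of $X_s/t$ is disguised with probability at least $1-(N+1)de^{-\Lambda}\ge0.99$. By averaging, one realization of $G$ has this property for at least $99\%$ of the seeds. For these seeds the run equals the reference run, and the Hessian at the target has an eigenvalue below $-\gamma$. This proves (ii). In (i), the routine wrongly returns `stop` with probability at least $2/3-0.01>1/3$.

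**Case 2: $b+\Lambda^2>d^{2/3}$.** Here $\gamma=c\sqrt{\rho\Delta}\,(d/\Lambda)^{1/4}$, and we use the hidden-direction argument of [3, 4]. Let $v$ be a uniformly random unit vector, and put

$$F_{\rm ref}(x)=\frac\gamma2\|x\|^2,\qquad F(x)=F_{\rm ref}(x)-2\gamma\langle v,x\rangle^2\chi(\|x\|^2/t^2),$$

$$t=c_1\frac\Delta\gamma\sqrt{\frac d\Lambda}=\frac{c_1}{c^2}\cdot\frac\gamma\rho .$$

We choose the absolute constant $c_1$ small, and then $c$ small in terms of $c_1$. Then $\|\nabla^3F\|\le C\gamma/t\le\rho$, $\|\nabla^2F\|\le C\gamma$, and $F(0)-\inf F\le4\gamma t^2$. Moreover,

$$\|\nabla F(x)-\nabla F_{\rm ref}(x)\|\le C\gamma|\langle v,x\rangle|\,\mathbf 1\{\|x\|\le2t\}.$$

For fixed $x$, we have $|\langle v,x\rangle|\le\|x\|\sqrt{2\Lambda/d}$ with probability at least $1-2e^{-\Lambda}$. On that event the right side is at most $Cc_1\Delta\le\Delta$. By averaging, some $v$ makes this hold throughout $X_s$ for at least $99\%$ of the seeds.

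For $\|x\|<t$, the Hessian of $F$ has the eigenvalue $-3\gamma$. This proves (i) as in Case 1. For (ii), take one of these seeds and suppose that its output $x$ satisfies $\|\nabla F(x)\|\le4\Delta$. Then $\gamma\|x\|\le5\Delta$. Since $\Lambda\le cd$, this gives $\|x\|<t$, so $x$ is not $(4\Delta,\gamma)$-second-order stationary. ∎

## E Proof of Theorem 6

Let $\gamma=c\sqrt{\rho\Delta d}/\Lambda$ and $t=C_2\gamma/\rho$, where $C_2$ is a large absolute constant. For small $c$ we have $3t\le\sqrt{\Delta d/\rho}$. By comparing volumes, a maximal subset of $\mathcal W$ with pairwise distances greater than $3t$ has at least $(D/3t)^d\ge2^b$ points. Assign a distinct such point $w_s$ to each seed $s$. The balls $\mathbb B_s$ of radius $1.5t$ around these points are disjoint.

Run the routine with seed $s$ on input $w_s$, answering zero to every query. Call this *run $s$*. Applying Definition 2 to the zero loss shows that at least $2/3$ of these runs return `stop`.

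The runs make at most $2^bN$ queries in total, and a run may query any ball. Call a ball *light* if it receives at most $100N$ of these queries. At least $99\%$ of the balls are light.

For each light ball, let $Y_s$ consist of its center and the queries it receives. Then $|Y_s|\le100N+1\le e^{\Lambda^2}$. Apply Proposition 1 to $Y_s/t$ with $p=\Lambda$ and $k=\Lambda^2$, so that $\eta=\Lambda^2/d$. Call the resulting function $G^{(s)}$, and set

$$F(x)=-\gamma t^2\sum_{s:\ \mathbb B_s\text{ light}}\chi\big(\|x-w_s\|^2/t^2\big)\,G^{(s)}(x/t).$$

The summands have disjoint supports, so $\|\nabla^3F\|\le C\gamma/t\le\rho$. Outside the light balls, $\nabla F=0$. If $x\in Y_s$ and $x/t$ is disguised for $G^{(s)}$, then (1) and the product rule give

$$\|\nabla F(x)\|\le C\gamma t\eta=CC_2c^2\Delta\le\Delta .$$

If $w_s/t$ is disguised, then $\lambda_{\min}(\nabla^2F(w_s))<-\gamma$.

Call a seed $s$ *trapped* if its ball is light, $w_s/t$ is disguised, and $x/t$ is disguised for every query $x$ of run $s$ that lies in a light ball. A seed with a light ball is trapped with probability at least $1-(N+1)de^{-\Lambda}\ge0.99$. Hence some realization of $F$ traps at least $98\%$ of the seeds.

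Fix this $F$. It does not depend on the seed actually drawn. For a trapped seed, the zero answers in run $s$ are admissible, and `stop` is incorrect at $w_s$. So a fraction at least $2/3-0.02>1/3$ of the seeds fail to be good at some point of $\mathcal W$. ∎
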